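# Efficient and Trustworthy Causal Discovery with One Pure Child per Latent Variable

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Linear non-Gaussian models allow latent variables to be recovered together with their causal relations. When edges may join latent and observed variables in any direction, the polynomial-time algorithm of Li & Liu (2025) needs two pure children for every latent variable. We show that one is enough. At the population level, our algorithm recovers every identifiable graph in which each latent variable has a pure child, as well as some graphs with no pure child at all. On every such graph, of any degree, its expected running time is polynomial when the edge weights are random or slightly perturbed. With two pure children, or with boundedly many latent parents per variable, it is polynomial in the worst case. Some such qualification is unavoidable: with one pure child and adversarial weights, we prove that recovery is NP-hard under randomized reductions. The algorithm is also trustworthy. On every faithful model whose latent variables have at least two children, it returns the true graph or raises an error.

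## 1 INTRODUCTION

Many causes of scientific interest are never measured. They can affect one another, and they can be affected by measured quantities. We study the recovery of the entire causal graph, latent vertices included, in a linear non-Gaussian acyclic model (LiNGAM). Edges between observed variables, edges from observed to latent variables, and triangles are all allowed.

Adams et al. (2021) determined which of these graphs are identifiable, and Dai et al. (2026) described the equivalence classes in general. Both start from overcomplete independent component analysis (OICA). Jin et al. (2024) avoid OICA by using pure children, at an exponential cost in time. Li & Liu (2025) achieve polynomial time when every latent variable has two pure children and three neighbors. Under three further graphical conditions, their algorithm also detects violations of this assumption. They leave open how far the assumption can be relaxed without losing efficiency.

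The step from two pure children to one meets a combinatorial obstacle. Two pure children of a latent variable confirm each other, whereas a single one can look just like an impure sibling. The only evidence separating them may lie in a child shared by many latent variables, so that all their ambiguities must be resolved together. This is a subset-sum problem. We show that it is the only obstacle, and that lattice reduction overcomes it for random weights.

Our contributions are the following.

- **Efficiency.** One pure child per latent variable suffices for every identifiable graph (Thm. 6, Cor. 1). More generally, a child need only be pure relative to one ancestor at a time. The expected running time is polynomial for random weights, with no bound on degrees.
- **Trustworthiness.** The three conditions that Li & Liu use to exclude wrong answers are replaced by one that cannot be dropped: every latent variable has two children (Thm. 7).
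- **Lower bounds.** With one pure child, worst-case recovery is NP-hard under randomized reductions. Deterministic methods based on ranks of the mixing matrix need exponentially many tests, even for generic weights (Thm. 8).

Related works and the sources of our techniques are discussed in App. A. All proofs are in App. C.

## 2 PRELIMINARY

Let $\mathcal G$ be a directed acyclic graph on $\mathbf V=\mathbf L\cup\mathbf O$, the latent and observed variables, and let $n=|\mathbf V|$. Each variable $w$ satisfies
$$w=\sum_{u\in\mathbf V}a_{wu}\,u+\epsilon_w,$$
where $a_{wu}\ne0$ exactly when $u\to w$. The noises are independent, nonconstant and non-Gaussian, with finite variances. The entry $m_{uv}$ of $M=(I-A)^{-1}$ is the total effect of $v$ on $u$. The observed vector is
$$X=\sum_{v\in\mathbf V}\mathbf m_v\epsilon_v,\qquad \mathbf m_v=(m_{ov})_{o\in\mathbf O}.$$
The vectors $\mathbf m_v$ are the columns of the *mixing matrix*. We write Pa, Ch, An and De for parents, children, ancestors and descendants. We put $\mathrm{GAn}(v)=\mathrm{An}(v)\cup\{v\}$ and $\mathrm{GDe}(v)=\mathrm{De}(v)\cup\{v\}$. Recovery is always up to the names and scales of latent variables.

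The model is *faithful* if every minor of $M$ that is a nonzero polynomial in the edge weights has a nonzero value. This excludes a null set of weights. It is rank faithfulness for total effects; Li & Liu state theirs for covariances and use the minors of $M$ of sizes one and two. Faithfulness has two consequences.

- **(F1)** $m_{uv}\neq0$ iff $v\in\mathrm{GAn}(u)$.
- **(F2)** A square submatrix of $I-A$ is nonsingular iff its nonzero entries contain a perfect matching of rows to columns.

In fact (F2) is equivalent to faithfulness. By Jacobi's identity, complementary minors of $M$ and $I-A$ agree up to sign, and distinct matchings contribute distinct monomials to a minor of $I-A$.

We call $\mathcal G$ *irreducible* if every latent variable has at least two children. **Throughout, models are faithful and irreducible.** Random weights are *$K$-diffuse*, for $K\geq2$, if they are independent, lie in $[-K,K]$, and have densities at most $K$. Such weights are almost surely faithful.

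Like Li & Liu, we work with exact population quantities. The algorithm receives one matrix of expectations, defined in Eq. (1). Arithmetic operations and comparisons of reals have unit cost, and no rounding primitive is used. The algorithm is told neither $|\mathbf L|$ nor $K$.

## 3 EFFICIENT CAUSAL DISCOVERY

**Definition 1.** *(Pure child, relatively pure child) Let $c$ be a child of $L\in\mathbf L$. Following Li & Liu, $c$ is* pure *if every member of $\mathrm{GDe}(c)$ has exactly one parent. For $v\in\mathrm{An}(L)$, we call $c$* $v$-pure *if $L$ is its only parent in $\{v\}\cup(\mathrm{De}(v)\cap\mathbf L)$.*

A *bottleneck* for a set $\mathbf J$ is a vertex set that meets every directed path from $\mathbf J$ to $\mathbf O$, including paths of length zero.

**Assumption 1.**

1. *For each $L\in\mathbf L$, there are $o,o'\in\mathbf O$ with $\mathrm{GAn}(o)\cap\mathrm{GAn}(o')=\mathrm{GAn}(L)$.*
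2. *For each $L\in\mathbf L$ and $v\in\mathrm{An}(L)$, $L$ has a $v$-pure child.*
3. *For each $v\in\mathbf V$, every bottleneck $\mathbf B\ne\mathrm{Ch}(v)$ for $\mathrm{Ch}(v)$ has $|\mathbf B|>|\mathrm{Ch}(v)|$.*

**Remark.** Part (1) implies irreducibility. Part (3) is one of the two conditions by which Adams et al. (2021) characterize identifiability. The other is that $\mathrm{Ch}(L)\not\subseteq\mathrm{Ch}(v)\cup\{v\}$ for all latent $L$ and $v\neq L$.

**Proposition 1.**

1. *Suppose each latent $L$ has children $c\neq c'$ with $\mathrm{Pa}(c)=\{L\}$ and $c'\notin\mathrm{De}(c)$. Then Asmp. 1(1,2) holds. In particular, it holds if each latent variable has at least two children, one of them pure.*
2. *If each latent variable has two pure children, all of Asmp. 1 holds.*

**Example.** Take one latent $L$, observed $V_i,O_i$, and edges $V_i\to L\to O_i$ and $V_i\to O_i$ for $i=1,2,3$. No variable has a pure child, yet Asmp. 1 holds.

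### 3.1 Stage 1: Identifying Latent Variables

**§ High-level Overview.** We obtain the span of the tensors $\mathbf m_v^{\otimes3}$ from the data (Thm. 1). We then extract the columns $\mathbf m_v$ one at a time (Thm. 2). This reveals the latent variables and their effects on the observed ones.

**§ Initialization.** Let $X_1,X_2,X_3$ be independent copies of $X$, let $\omega=e^{2\pi i/3}$, and put
$$S=X_1+X_2+X_3,\qquad Z=X_1+\omega X_2+\omega^2X_3,\qquad H=e^{-\|S\|^2}\,\mathrm{Re}\,Z^{\otimes3}.$$
View $H$ as a vector in the Euclidean space of symmetric 3-tensors. With $(H',S')$ an independent copy of $(H,S)$, define
$$\Gamma=\mathbb E\big[HH'^{\top}e^{-\|S-S'\|^2/2}\big].\tag{1}$$

**Theorem 1.** *The expectation $\Gamma$ exists, and its range is $\mathrm{span}\{\mathbf m_v^{\otimes3}:v\in\mathbf V\}$.*

**Remark.** No higher cumulant is required to be nonzero, or even to exist.

**§ Extracting a Column.** For $\mathbf J\subseteq\mathbf V$, let $W_{\mathbf J}=\mathrm{span}\{\mathbf m_v^{\otimes3}:v\in\mathbf J\}$. For $o,o'\in\mathbf O$, possibly equal, let $\rho_{oo'}$ map a tensor $\Theta$ to the vector $(\Theta_{oo'x})_{x\in\mathbf O}$. Write $\mathrm{supp}(v)$ for the support of $\mathbf m_v$. By (F1), it equals $\mathrm{GDe}(v)\cap\mathbf O$.

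**Theorem 2.**

1. *If $\rho_{oo'}(W_{\mathbf J})$ is a line, then it is spanned by $\mathbf m_v$ for some $v\in\mathbf J$, and $W_{\mathbf J}\cap\ker\rho_{oo'}=W_{\mathbf J\setminus\{v\}}$.*
2. *Under Asmp. 1(1), such a pair $o,o'$ exists for every nonempty $\mathbf J$. Moreover, $\mathrm{supp}(u)\subseteq\mathrm{supp}(v)$ iff $u\in\mathrm{GDe}(v)$.*

> **Algorithm 1: Identifying latent variables**
>
> 1. Set $W:=\mathrm{range}(\Gamma)$.
> 2. While $W\ne\{0\}$, find $o,o'$ such that $\rho_{oo'}(W)$ is a line, record a vector spanning it, and set $W:=W\cap\ker\rho_{oo'}$. If there is no such pair, **raise an error**.
> 3. If two recorded vectors have the same support, **raise an error**.
> 4. Assign to each $o\in\mathbf O$ the vector with the smallest support containing $o$, scaled to have $o$-coordinate 1. Create a latent variable for each remaining vector.

### 3.2 Stage 2: Inferring Causal Relations

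**§ High-level Overview.** We find the outgoing edges of each variable $v$, in order of increasing support size. It is enough to find the total effects of $v$ on latent variables. Certain paths supply candidates for these effects, and one additional equation certifies a choice of candidates (Thm. 3). Under Asmp. 1 a certificate always exists (Thm. 4), and lattice reduction finds it (Thm. 5).

**§ Initialization.** Fix $v$. Let $D=\{u:\mathrm{supp}(u)\subsetneq\mathrm{supp}(v)\}$ and $y_u=m_{uv}$. Since the supports are distinct, $D$ contains $\mathrm{De}(v)$ and is closed under taking children. All weights of edges leaving members of $D$ have already been found. For $w\in D$, define
$$r_w(z)=z_w-\sum_{u\in D}a_{wu}z_u.$$
The identity $(I-A)M=I$ gives
$$r_w(y)=a_{wv}.\tag{2}$$
Let $T\subseteq D$ be the set of variables whose $y_u$ is still unknown. Initially $T=D\cap\mathbf L$. We always fix $z_u=y_u$ outside $T$, so the unknowns in $r_w$ are indexed by
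$$U_w=(\{w\}\cup\mathrm{Pa}(w))\cap T.$$

**§ Certifying Total Effects.** Fix $w\in D$ with $U_w\neq\emptyset$.

**Definition 2.** *(Channel, reading) A* channel *of $u\in U_w$ is a path $u=u_0\to\dots\to u_\ell$ with $u_\ell\notin T$ such that $\mathrm{Pa}(u_i)\cap T=\{u_{i-1}\}$ and $u_i\ne w$ for $1\le i\le\ell$. The equations $r_{u_\ell}(z)=\dots=r_{u_1}(z)=0$ determine $z_{u_{\ell-1}},\dots,z_{u_0}$ in turn. The resulting $z_u$ is the* reading *of the channel.*

Each step of a channel can be retraced uniquely. Hence the channels of $u$ form a tree, and there are at most $n$ of them. By Eq. (2), the errors $e_i=z_{u_i}-y_{u_i}$ satisfy $a_{u_iu_{i-1}}e_{i-1}=a_{u_iv}+e_i$ and $e_\ell=0$. The reading therefore equals $y_u+\Delta$, where
$$\Delta=\sum_{i=1}^{\ell}\frac{a_{u_iv}}{a_{u_1u_0}\cdots a_{u_iu_{i-1}}}.\tag{3}$$

**Definition 3.** *(Certificate) A* certificate *at $w$ consists of one channel for each $u\in U_w$, such that (i) channels sharing a vertex coincide from that vertex on, and (ii) the readings satisfy $r_w=0$.*

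**Theorem 3.** *In any certificate, the reading of each $u\in U_w$ equals $y_u$.*

Call a latent descendant of $v$ *$v$-ambiguous* if it has fewer than two $v$-pure children. The *ambiguity* $d$ of $\mathcal G$ is the maximum, over all $v$ and $w$, of the number of $v$-ambiguous parents of $w$. It is at most the largest number of latent parents of a variable. Under the assumption of Li & Liu, $d=0$.

**Theorem 4.** *Under Asmp. 1, for every $v$ and every nonempty $T\subseteq D\cap\mathbf L$, there is a certificate at some $w$ with $|U_w|\le\max(2,d+1)$.*

**Remark.** This is the only use of Asmp. 1(2,3). These two parts can be replaced by the following condition, modeled on the surrogates of Li et al. (2025). For each latent $L$ and $v\in\mathrm{An}(L)$, two observed children of $L$ lie outside $\mathrm{Ch}(v)$ and have all their latent parents in $\mathrm{GAn}(L)$. To obtain a certificate with $|U_w|=1$, take $L\in T$ with no ancestor in $T$. Use one of the two children as its channel and the other as $w$.

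**§ Finding a Certificate.** A *selection* chooses one reading for each $u\in U_w$. Whether a given selection comes from a certificate can be decided in polynomial time (Lem. 3). However, there may be up to $n^{|U_w|}$ selections.

To avoid enumerating them, split $r_w$ into terms. There is a term $-a_{wu}z_u$ for each $u\in\mathrm{Pa}(w)\cap T$, and a *head term* $z_w-\sum_{u\in D\setminus T}a_{wu}y_u$. For each term, list the distinct nonzero values it can take under a selection. Concatenate these lists into $\xi\in\mathbb R^N$, where $N\le n^2$, and rescale so that $\|\xi\|_\infty=1$. A selection is determined by the indicator $x\in\{0,1\}^N$ of its nonzero values, and it satisfies $r_w=0$ iff $x\cdot\xi=0$. If there is no selection, or $N=0$, the search is trivial.

The *lattice test at precision $b$* computes an LLL-reduced basis $g_1,\dots,g_N$ of
$$\Big\{\Big(x,\ \sum_jx_j\lfloor2^b\xi_j\rfloor\Big):x\in\mathbb Z^N\Big\}.$$
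The floors are computed by binary search. Let $g_j^*$ be the Gram–Schmidt vectors. The test is *conclusive* if $\|g_j^*\|>2N$ for all $j\ge2$.

**Theorem 5.**

1. *After a conclusive test, every $x\in\{0,1\}^N$ with $x\cdot\xi=0$ is zero or, up to sign, the vector of the first $N$ coordinates of $g_1$.*
2. *For $K$-diffuse weights, with probability at least $1-\delta$, all tests arising in stage 2 are conclusive at every precision $b\ge b_0$, where $b_0=O\big(n^2(n^4+\log K+\log(1/\delta))\big)$.*

To *search $w$*, alternate between the steps of two procedures until one finishes. The first examines all selections. The second runs the test at $b=1,2,\dots$ until it is conclusive, and then examines the at most two selections that remain. Either way, the search finds a certificate at $w$ or establishes that there is none.

> **Algorithm 2: Inferring causal relations**
>
> For each $v$, in order of increasing $|\mathrm{supp}(v)|$:
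>
> 1. Set $T:=D\cap\mathbf L$.
> 2. While $T\ne\emptyset$:
>    - Search the $w\in D$ with $U_w\ne\emptyset$, in order of increasing $|U_w|$, until a certificate is found. If there is none, **raise an error**.
>    - Set $y_u$ to its reading for each $u\in U_w$, and remove $U_w$ from $T$.
> 3. Set $a_{wv}:=r_w(y)$ for $w\in D$, and $a_{wv}:=0$ otherwise.

### 3.3 Summary

**Theorem 6.** *Let the data come from a faithful LiNGAM satisfying Asmp. 1. Given $\Gamma$, Algs. 1 and 2 return the complete causal graph and its edge weights. Their running time is:*

1. *at most $n^{d+O(1)}$ for all faithful weights, where $d$ is the ambiguity of the graph;*
2. *polynomial in $n$ and $\log K$ in expectation for $K$-diffuse weights, whatever the value of $d$.*

**Corollary 1.** *Thm. 6 applies to every graph that satisfies the identifiability conditions of Adams et al. and has one pure child per latent variable. It also applies, with $d=0$, to every graph covered by Li & Liu (2025).*

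**Remark.** The dependence on $K$ is logarithmic. Part (2) thus covers arbitrary bounded weights perturbed by independent uniform noise of width $2^{-\mathrm{poly}(n)}$.

## 4 TRUSTWORTHY CAUSAL DISCOVERY

Asmp. 1 is needed only to ensure that the algorithm can take its next step. The correctness of the steps it takes does not depend on that assumption.

**Theorem 7.** *Let the data come from any faithful LiNGAM in which each latent variable has at least two children. Given $\Gamma$, the algorithm halts, and it either returns the true graph and weights or raises an error. For $K$-diffuse weights, its expected running time is polynomial in $n$ and $\log K$.*

*If only those $w$ with $|U_w|\le k$ are searched, it still returns the truth or raises an error, and its worst-case time is $n^{k+O(1)}$. This version succeeds under Asmp. 1 whenever $k\ge\max(2,d+1)$.*

**Remark.** Li & Liu prove trustworthiness under both conditions of Adams et al., with two local configurations also excluded. Now run our algorithm with $k=2$ and check their pure children assumption on the output. This decides that assumption in worst-case polynomial time on all faithful irreducible models, identifiable or not.

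Irreducibility cannot be dropped. Give any variable a new latent parent with no other edge. The new noise can be absorbed into that of the child, which stays non-Gaussian by Cramér's theorem. Both graphs then explain the same distribution.

## 5 LOWER BOUNDS

Let $d,s\ge2$ and $\beta\in\{0,\dots,s-1\}^d$. The graph $\mathcal G_\beta$ has latent variables $L_1,\dots,L_d$ and observed variables $O_0$, $O_1$ and $P_{ij}$, for $1\le i\le d$ and $0\le j<s$. Its edges are
$$O_0\to L_i,\qquad L_i\to O_1,\qquad L_i\to P_{ij},\qquad O_0\to P_{ij}\ \ (j\ne\beta_i).$$
Thus $P_{i\beta_i}$ is the only pure child of $L_i$, and $n=d(s+1)+2$.

**Theorem 8.** *Each $\mathcal G_\beta$ satisfies Asmp. 1 and has ambiguity $d$. Moreover:*

1. *Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time Turing machine recovers $\mathcal G_\beta$ from all faithful models with $s=2$ and integer weights. This holds even if it is given the exact mixing matrix and the noise distributions.*
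2. *A deterministic algorithm that accesses a faithful model only through ranks of submatrices of the mixing matrix needs at least $s^d-1$ queries, in the worst case over $\beta$, to determine $\beta$.*

**Remark.** By part (1) and Cor. 1, two is the smallest number of pure children that guarantees worst-case polynomial time, unless $\mathrm{NP}=\mathrm{RP}$. Part (2) gives $\Omega(n^d)$ queries for fixed $d$, and exponentially many for $s=2$. Our algorithm avoids this bound because it uses the numerical values of total effects.

## 6 CONCLUSION

One pure child per latent variable permits complete recovery of identifiable graphs in expected polynomial time for random weights, although the worst case is NP-hard. Each step of the algorithm is certified, so it returns no wrong graph on a faithful irreducible model.

**Limitations.** Our guarantees concern population quantities, and we give neither a finite-sample bound nor experiments. The lattice test reads polynomially many bits of the total effects, an accuracy that plain sample averages reach only with exponentially many samples. The degree of our polynomial bounds is also well above that of Li & Liu.

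## A RELATED WORKS

The closest work is Li & Liu (2025), from which we take the setting and the notions of pure child and trustworthiness. Pure children were already used by Silva et al. (2006). Li et al. (2024) treat a setting with one pure child, and Cai et al. (2025) allow edges within clusters of observed variables. Both exclude edges from observed to latent variables and impose further graphical conditions. Li et al. (2025) replace pure children by homologous surrogates. They recover ancestors under a weaker assumption and parents under a stronger one. Xia et al. (2026) recover structure from the sparsest solution of a conditional ICA problem. Jin et al. (2024) also allow groups of latent variables that share pure children, which Asmp. 1 does not cover in general. Identifiability without pure children is known from Adams et al. (2021) and Dai et al. (2026). Our results concern the complexity and the trustworthiness of recovery.

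Several of our tools are borrowed. Derivatives of the log-characteristic function away from the origin were used for ICA by Yeredor (2000) and Goyal et al. (2014). The roots of unity in $Z$ come from Good (1975), and the Gaussian kernel plays the same role as in Gretton et al. (2005). The last step in the proof of Thm. 1 is the classical Darmois–Skitovich argument. Schkoda et al. (2024), among others, remove sources recursively, and Salehkaleybar et al. (2020) read ancestry from supports. Cai & Hara (2026) test edges by trying combinations of candidate total effects, in models with independent latent roots.

Accepting values because they satisfy a spare equation is the principle of verification decoding (Luby & Mitzenmacher, 2005). The lattice method and its union-bound analysis are due to Lagarias & Odlyzko (1985) and Frieze (1986). Hsu et al. (2017) and Gamarnik & Zadik (2018) apply it to regression. Here the numbers $\xi_j$ are dependent rational functions of the weights, and Lem. 4 is what makes the method applicable.

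## B NOTATIONS

| Notation | Meaning |
|---|---|
| $\mathbf m_v$, $\mathrm{supp}(v)$ | Mixing column of $v$ and its support |
| $D$ | Variables whose support is strictly inside that of the current $v$ |
| $y_u$, $T$ | Total effect of $v$ on $u$, and the set where it is unknown |
| $r_w$, $U_w$ | Residual at $w$ and its unknowns |
| $\Delta$ | Error of a reading |
| $d$ | Ambiguity of the graph |

## C PROOF

### C.1 Important Lemmas

We use three published results.

**Marcinkiewicz's theorem** (see Kagan et al., 1973, Ch. 1). If a characteristic function is the exponential of a polynomial near the origin, the distribution is Gaussian or constant.

**LLL reduction** (Lenstra et al., 1982). From a basis of an integer lattice, one can compute in polynomial time a basis satisfying $\|g_i\|^2\le2^{j-1}\|g_j^*\|^2$ for all $i\le j$.

**Unique solutions** (Valiant & Vazirani, 1986). If a randomized polynomial-time algorithm finds, with probability at least $2/3$, the satisfying assignment of every uniquely satisfiable Boolean formula, then $\mathrm{NP}=\mathrm{RP}$.

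**Lemma 1.** *The columns $\mathbf m_v$ are nonzero and pairwise non-proportional.*

*Proof.* Every sink is observed, so the columns are nonzero by (F1). Let $u\ne v$, and suppose $\{u,v\}$ has a bottleneck $\mathbf B$ with $|\mathbf B|\le1$. The vertices reachable from $\{u,v\}\setminus\mathbf B$ without meeting $\mathbf B$ form a nonempty set of latent variables. The last of them in a causal order has all its children in $\mathbf B$, contradicting irreducibility.

By Menger's theorem, there are thus two disjoint paths from $\{u,v\}$ to $\mathbf O$. Giving weight 1 to their edges and 0 to all others makes the corresponding $2\times2$ minor of $M$ equal to $\pm1$. By faithfulness, this minor is nonzero at the true weights. □

**Lemma 2.** *Let $f$ be a nonzero integer polynomial in $E$ weights, of degree at most two in each. For $K$-diffuse weights and $0<\eta\le1$, we have $\Pr(|f|<\eta^{2E})\le4EK\eta$.*

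*Proof.* We use induction on $E$. For $E=0$, $|f|\ge1$. Otherwise, view $f$ as a polynomial in the last weight. Its leading coefficient has modulus at least $\eta^{2E-2}$, except with probability $4(E-1)K\eta$. Given the other weights, it then has at most two complex roots. The last weight lies within $\eta$ of one of them with probability at most $4K\eta$. Outside these events, $|f|\ge\eta^{2E}$. □

### C.2 Proof of Theoretical Results in Sec. 3

**Proof of Proposition 1.** (1) A child whose only parent is $L$ is $v$-pure for every $v\in\mathrm{An}(L)$. This gives Asmp. 1(2).

Fix the designated child $c$ of every latent variable. Follow designated children from $L$ until an observed $o$ is reached, and from $c'$ until an observed $o'$ is reached. The second path may have length zero. Then $\mathrm{GAn}(o)\subseteq\mathrm{GAn}(L)\cup\mathrm{GDe}(c)$, while $\mathrm{GAn}(o')$ consists of $\mathrm{GAn}(c')$ and the second path. We have $c\notin\mathrm{GAn}(c')$. Also, $c$ is not on the second path, since its only parent $L$ is not. So $\mathrm{GAn}(o')$ avoids $\mathrm{GDe}(c)$, and $\mathrm{GAn}(o)\cap\mathrm{GAn}(o')=\mathrm{GAn}(L)$.

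If $c$ is pure, no other child of $L$ descends from $c$, because that child would have two parents.

(2) It remains to prove Asmp. 1(3). For $c\in\mathrm{Ch}(v)$, grow a tree from $c$ by repeatedly passing from latent variables to their pure children. Each non-root vertex has a single parent, and that parent is not $v$. So the trees of different children of $v$ are disjoint. A bottleneck for $\mathrm{Ch}(v)$ that omits $c$ contains two vertices of the tree of $c$: in that case $c$ is latent, and its two pure children start disjoint paths to $\mathbf O$ in the tree. Hence every bottleneck other than $\mathrm{Ch}(v)$ is strictly larger. □

#### C.2.1 Results in Sec. 3.1

**Proof of Theorem 1.** For a real symmetric tensor $q$, write $q(\cdot,\cdot,\cdot)$ for its trilinear form and put $q(x)=q(x,x,x)$. Expanding and using $\mathrm{Re}\,\omega=\mathrm{Re}\,\omega^2=-1/2$ gives
$$\mathrm{Re}\,q(Z)=q(S)-\tfrac92\sum_{j\ne k}q(X_j,X_j,X_k).\tag{4}$$
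Each summand is integrable, since the copies are independent and have finite variances. Also, $q(S)e^{-\|S\|^2}$ is bounded. So $H$ is integrable and $\Gamma$ exists. With $\gamma$ the standard Gaussian measure,
$$\langle q,\Gamma q\rangle=\int\big|\mathbb E[\langle q,H\rangle e^{it^\top S}]\big|^2\,\gamma(dt).$$
Thus $\Gamma$ is symmetric and positive semidefinite. By continuity and uniqueness of Fourier transforms, $\Gamma q=0$ iff $\mathbb E[\langle q,H\rangle\mid S]=0$. Equivalently,
$$\mathbb E[\mathrm{Re}\,q(Z)\,g(S)]=0\quad\text{for all Schwartz functions }g.\tag{5}$$
It suffices to show that Eq. (5) holds iff $q(\mathbf m_v)=0$ for all $v$.

"If". Write $Z=\sum_v\mathbf m_v\zeta_v$, where $\zeta_v=\epsilon_v^{(1)}+\omega\epsilon_v^{(2)}+\omega^2\epsilon_v^{(3)}$. Then $q(Z)$ is a linear combination of products $\zeta_u\zeta_v\zeta_w$ whose indices are not all equal. Such a product is integrable, and one of its indices, say $u$, occurs exactly once. A cyclic permutation of the three copies of $\epsilon_u$ preserves $S$ and the joint law, and multiplies the product by $\omega$. Hence $\mathbb E[\zeta_u\zeta_v\zeta_w\,g(S)]=0$. Taking real parts for real $g$ gives Eq. (5).

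"Only if". Let $\phi$ be the characteristic function of $X$. On a small ball $\Omega$ around the origin, $\phi=e^\psi$ with $\psi(t)=\sum_v\psi_v(t^\top\mathbf m_v)$. Here $\psi_v$ is the log-characteristic function of $\epsilon_v$, which is $C^2$.

Apply Eq. (5) to $g(s)=\int f(t)e^{it^\top s}dt$ with $f\in C_c^\infty(\Omega)$. The six summands in Eq. (4) contribute equally. We obtain, as distributions on $\Omega$,
$$q(\partial)(\phi^3)-27\,\phi\sum_{j,k,l}q_{jkl}\,(\partial_j\partial_k\phi)(\partial_l\phi)=0.$$
Substituting $\phi=e^\psi$ turns the left side into $3\phi^3q(\partial)\psi$. The product rule and division by $\phi^3$ are valid, because third derivatives of $\psi$ are distributions of order at most one and $\phi^{\pm3}\in C^1$. So $q(\partial)\psi=0$ on $\Omega$.

Fix $v$. By Lem. 1, for each $u\ne v$ there is $h_u$ with $h_u^\top\mathbf m_u=0$ and $h_u^\top\mathbf m_v=1$. Differentiating along all the $h_u$ gives $q(\mathbf m_v)\psi_v^{(n+2)}=0$ near the origin, as a distribution. If $q(\mathbf m_v)\ne0$, then $\psi_v$ is a polynomial there. This contradicts Marcinkiewicz's theorem. □

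**Proof of Theorem 2.** (1) We have $\rho_{oo'}(\mathbf m_u^{\otimes3})=m_{ou}m_{o'u}\mathbf m_u$. By Lem. 1, the image of $W_{\mathbf J}$ is a line iff exactly one $v\in\mathbf J$ has $m_{ov}m_{o'v}\ne0$. In that case, a combination of the cubes lies in the kernel iff its coefficient at $v$ is zero.

(2) Every $u$ has a pair $o,o'$ with $\mathrm{GAn}(o)\cap\mathrm{GAn}(o')=\mathrm{GAn}(u)$; for observed $u$, take $o=o'=u$. If $u\in\mathbf J$ has no ancestor in $\mathbf J$, its pair gives a line by (F1). If $\mathrm{supp}(u)\subseteq\mathrm{supp}(v)$, then the pair of $u$ lies in $\mathrm{supp}(v)$, so $v\in\mathrm{GAn}(u)$. The converse is immediate. □

#### C.2.2 Results in Sec. 3.2

**Proof of Theorem 3.** Let $T'$ be the set of vertices of $T$ on the channels. By Def. 3(i), each $u\in T'$ has a well-defined successor $c(u)$. The map $c$ is injective, since $\mathrm{Pa}(c(u))\cap T=\{u\}$, and it omits $w$. So $R=c(T')\cup\{w\}$ has $|T'|+1$ elements.

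The equations $r_x=0$ for $x\in R$ have all their unknowns in $T'$. The values computed along the channels define one vector $z\in\mathbb R^{T'}$ that solves them all. Subtracting Eq. (2) gives
$$(I-A)_{R,T'}\,(z-y_{T'})=(I-A)_{R,v}.\tag{6}$$

For every $x\in R$, the columns $T'$ can be matched to the rows $R\setminus\{x\}$ along nonzero entries of $I-A$. For $x=w$, use $c$. Otherwise, $x=u_i$ with $i\ge1$ on some channel $u_0\to\dots\to u_\ell$. Match column $u_0$ to row $w$, which is possible because $u_0\in U_w$. Match $u_1,\dots,u_{i-1}$ to their own rows, and match the other columns by $c$.

If some $x\in R$ were a child of $v$, we could also match column $v$ to row $x$. Then $(I-A)_{R,T'\cup\{v\}}$ would be nonsingular by (F2), contradicting Eq. (6). So the right side of Eq. (6) is zero. Since $(I-A)_{c(T'),T'}$ is nonsingular by (F2), we get $z=y_{T'}$. □

**Proof of Theorem 4.** By Thm. 2(2), $D=\mathrm{De}(v)$. Choose a $v$-pure child $c(u)$ of each $u\in T$. Writing $\mathrm{Ch}(T)$ for the set of children of members of $T$, put
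$$\mathbf B=(\mathrm{Ch}(v)\cup\mathrm{Ch}(T))\setminus T,\qquad\mathbf N=(T\cup\mathrm{Ch}(T))\setminus\mathrm{Ch}(v).$$
On any path from $\mathrm{Ch}(v)$ to $\mathbf O$, the first vertex outside $T$ lies in $\mathbf B$. So $\mathbf B$ is a bottleneck. If $u$ is the last member of $T$ in a causal order, then $c(u)\in\mathbf B\setminus\mathrm{Ch}(v)$. Asmp. 1(3) therefore gives
$$|\mathrm{Ch}(v)|<|\mathbf B|=|\mathrm{Ch}(v)|+|\mathbf N|-|T|.$$
Hence $\mathbf N\setminus c(T)$ is nonempty. Take any $w$ in this set. Then $U_w\ne\emptyset$.

From each $u\in U_w$, iterate $c$ until leaving $T$. These paths are channels and satisfy Def. 3(i). They enter no child of $v$, so their readings equal $y_u$ by Eq. (3). Since $r_w(y)=a_{wv}=0$, they form a certificate.

If some member of $T$ has a second $v$-pure child, that child lies in $\mathbf N\setminus c(T)$. Choosing it as $w$ gives $|U_w|\le2$. Otherwise all of $T$ is $v$-ambiguous, and $|U_w|\le d+1$. □

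**Lemma 3.** *Given a selection $(z_u)_{u\in U_w}$, one can find in polynomial time a certificate with these readings, or decide that none exists.*

*Proof.* First check that $r_w=0$. Then process $U_w$ with descendants first. For each $u$, look for a channel with reading $z_u$ that follows the already chosen channel of any other member of $U_w$ it meets.

Suppose this succeeds. Two channels sharing a vertex can be retraced together to the start of one of them, so one is a tail of the other. Thus Def. 3(i) holds.

Conversely, suppose a certificate with these readings exists, and consider its channel for $u$. If it meets another member of $U_w$, cut it at the first such $u'$ and append the channel already chosen for $u'$. The old and new tails both have reading $z_{u'}$, so the reading of $u$ is unchanged. The procedure therefore never gets stuck. □

For the next lemma, treat the weights as indeterminates. Form $\xi$ before normalization, identifying values that are equal as rational functions. For diffuse weights, this almost surely gives the same list as numerical comparison.

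**Lemma 4.** *The space $\{x\in\mathbb R^N:x\cdot\xi\equiv0\}$ has dimension at most one.*

*Proof.* We first show that the distinct nonzero errors $\Delta$ of the channels of a fixed $u$ are linearly independent. In Eq. (3), each child of $v$ in the tree of channels contributes its own monomial. A nonzero $\Delta$ is determined by the last child of $v$ on the channel, and it is the sum of that child's monomial and those of earlier children. The system is thus triangular.

Let $P=\mathrm{Pa}(w)\cap T$. The entries of $\xi$ have the forms
$$-a_{wu}(y_u+\Delta)\quad(u\in P),\qquad\quad a_{wv}+\sum_{u\in P}a_{wu}y_u+\Delta\quad(\text{head term}),$$
with $\Delta=0$ in the head term if $w\notin T$. Denote their coefficients by $x_{u,\Delta}$ and $x_{w,\Delta}$. It suffices to show that $x\cdot\xi\equiv0$ and $\sum_\Delta x_{w,\Delta}=0$ together force $x=0$. Under these two conditions,
$$\sum_\Delta x_{w,\Delta}\,\Delta-\sum_{u\in P}a_{wu}\sum_\Delta x_{u,\Delta}(y_u+\Delta)\equiv0.$$
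No $\Delta$ involves an edge into $w$, because channels do not enter $w$. By acyclicity, neither does any $y_u$ with $u\in P$. Hence each sum over $\Delta$ vanishes separately.

For the head term, independence gives $x_{w,\Delta}=0$ for $\Delta\not\equiv0$. The remaining coefficient, if any, vanishes because the coefficients sum to zero.

For $u\in P$, set the weights of all edges from $v$ into $\mathrm{De}(u)$ to zero. This annihilates the errors of $u$ and leaves $y_u$ unchanged. So $(\sum_\Delta x_{u,\Delta})y_u\equiv0$, and therefore $\sum_\Delta x_{u,\Delta}\Delta\equiv0$. Again $x_{u,\Delta}=0$ for $\Delta\not\equiv0$. The entry with $\Delta\equiv0$ is listed only if $y_u\not\equiv0$, and then its coefficient vanishes too. □

**Proof of Theorem 5.** (1) If $x\in\{0,1\}^N$ and $x\cdot\xi=0$, the lattice vector of $x$ has norm at most $\sqrt{N+N^2}\le2N$. A lattice vector whose last nonzero coefficient is at $g_j$ has norm at least $\|g_j^*\|$. So the vector of $x$ is an integer multiple of $g_1$. Since $x$ is binary, the multiplier is $0$ or $\pm1$.

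(2) Put $\Lambda=2^{N/2}\cdot2N$. If a test is inconclusive, the LLL bound gives $\|g_1\|,\|g_2\|\le\Lambda$. Their first $N$ coordinates are two linearly independent integer vectors $x$ with
$$\|x\|\le\Lambda,\qquad|x\cdot\xi|\le2^{-b}(N+1)\Lambda.$$
By Lem. 4, at least one of them is not an identical relation.

Let $E\le n^2$ be the number of edges. Let $f_j$ be the $j$-th unnormalized entry, in the original scale of the variables, multiplied by the product of all edge weights. Total effects are sums over directed paths. By this and Eq. (3), $f_j$ is an integer polynomial of degree at most two in each weight, and $|f_j|\le2^{n+1}K^{2E}$. Rescaling latent variables multiplies all entries by a common factor, so the normalized vector is $\xi=\pm f/\|f\|_\infty$. An inconclusive test thus yields an integer $x$ with $\|x\|\le\Lambda$, $x\cdot f\not\equiv0$ and
$$|x\cdot f|\le2^{-b}(N+1)\Lambda\,2^{n+1}K^{2E}.\tag{7}$$

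By Thm. 3, all values used in stage 2 are the true ones. So, almost surely, the polynomials $f_j$ depend only on $\mathcal G$ and the triple $(v,T,w)$. There are at most $n^22^n$ triples, and at most $(2\Lambda+1)^N$ vectors $x$ for each. The total number of choices is $Q\le2^{O(n^4)}$.

Put $\eta=\delta/(4EKQ)$. By Lem. 2 and a union bound, with probability at least $1-\delta$ all these nonzero polynomials satisfy $|x\cdot f|\ge\eta^{2E}$. This contradicts Eq. (7) for all $b\ge b_0$, with $b_0$ of the stated order. □

#### C.2.3 Results in Sec. 3.3

**Lemma 5.** *On any faithful irreducible model the algorithm halts. Unless it raises an error, it returns the true graph and weights. For $K$-diffuse weights, its expected time is polynomial in $n$ and $\log K$.*

*Proof.* By Thms. 1 and 2(1), stage 1 maintains $W=W_{\mathbf J}$, where $\mathbf J$ indexes the unrecorded columns. It performs at most $n$ successful rounds of linear algebra. If it raises no error, it has recorded every column once, up to scale, and the supports are distinct.

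Every support containing $o$ belongs to a member of $\mathrm{GAn}(o)$, so it contains $\mathrm{supp}(o)$. The observed labels are therefore correct, and so are their scales, since $m_{oo}=1$. The arbitrary scales of the other columns amount to rescaling latent variables, which preserves faithfulness.

In stage 2, use induction on $|\mathrm{supp}(v)|$. The weights leaving members of $D$ are correct. Thm. 3 shows that each accepted $y_u$ is correct, and Eq. (2) then gives the weights leaving $v$.

There are at most $n^3$ searches, and each halts because enumeration does. Let $b^*$ be the largest precision reached. By Lem. 3, the total time is polynomial in $n$ and $b^*$. By Thm. 5(2), there is a constant $C$ such that, for all $t>0$,
$$\Pr\big(b^*>Cn^2(n^4+\log K+t)\big)\le2^{-t}.$$
So every fixed moment of $b^*$ is polynomial in $n$ and $\log K$. □

**Proof of Theorem 6.** Under Asmp. 1, Thm. 2(2) excludes errors in stage 1, and Thm. 4 excludes them in stage 2. Lem. 5 gives correctness and the expected time. By Thm. 4 and the order of the searches, only those $w$ with $|U_w|\le\max(2,d+1)$ are ever searched. Enumeration bounds each such search by $n^{d+O(1)}$ steps. □

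**Proof of Corollary 1.** The conditions of Adams et al. give Asmp. 1(3) and two children per latent variable, so Prop. 1(1) applies. The second claim follows from Prop. 1(2), since a pure child is $v$-pure for every ancestor $v$ of its parent. □

### C.3 Proof of Theoretical Results in Sec. 4

**Proof of Theorem 7.** The first paragraph is Lem. 5. Restricting the searches does not affect Thm. 3, so any returned graph is still correct. Enumeration bounds each remaining search by $n^{k+O(1)}$ steps. Success for $k\ge\max(2,d+1)$ follows from Thms. 2(2) and 4. □

### C.4 Proof of Theoretical Results in Sec. 5

**Proof of Theorem 8.** Prop. 1(1) gives Asmp. 1(1,2). A bottleneck for $\mathrm{Ch}(v)$ contains all observed children of $v$, so Asmp. 1(3) needs checking only at $v=O_0$. A bottleneck that omits $j\ge1$ of the $L_i$ must contain their $j$ pure children and $O_1$. It is therefore larger than $\mathrm{Ch}(O_0)$. Each $L_i$ is $O_0$-ambiguous and is a parent of $O_1$, so the ambiguity is $d$.

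(1) Tseitin's encoding, followed by the textbook reduction to Subset Sum with slack items 1 and 2 for each clause (Cormen et al., 2009, Sec. 34.5), preserves solutions bijectively. By the Valiant–Vazirani theorem, it is enough to solve the following problem. Given positive integers $t_1,\dots,t_d,\tau$ such that exactly one $\beta\in\{0,1\}^d$ has $\sum_i\beta_it_i=\tau$, find $\beta$.

Put $\alpha=1+\sum_it_i$. On $\mathcal G_\beta$, let all noises be uniform on $[-1,1]$, give weight 1 to all edges leaving latent variables, and set
$$a_{L_iO_0}=\alpha+\beta_it_i,\qquad a_{P_{ij}O_0}=(j-\beta_i)t_i.$$
The total effect of $O_0$ is $\alpha+jt_i$ on $P_{ij}$ and $d\alpha+\tau$ on $O_1$. The other mixing columns are fixed. So the mixing matrix can be written down without knowing $\beta$, while the graph reveals $\beta$.

It remains to prove that this model is faithful. Suppose not, and take a smallest singular square submatrix of $I-A$ that has a perfect matching. Each of its rows and columns has at least two nonzero entries, since otherwise expansion would give a smaller example. This excludes the columns of sinks, and then the rows $O_0$ and $P_{i\beta_i}$. Some row differs from $O_1$, so column $O_0$ is present.

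The columns are thus $O_0$ and $\{L_i:i\in J\}$ for some nonempty $J$. Up to sign, every row other than $O_1$ has a 1 in one column $L_i$, zeros in the other latent columns, and in column $O_0$ an entry
$$c_i\in\{-(\alpha+\beta_it_i),\ (1-2\beta_i)t_i\}.$$
There are $|J|+1$ rows, and two cases arise.

- Row $O_1$ is absent. Each $i\in J$ then needs two rows, so $|J|=1$. The determinant is, up to sign, the difference of the two values of $c_i$, which is nonzero.
- Row $O_1$ is present. Each $i\in J$ then has exactly one row, and the determinant is $\pm\sum_{i\in J}c_i$. If some $c_i$ takes the first value, the sum is negative because $\alpha>\sum_it_i$. Otherwise it is the change in the subset sum caused by flipping the bits in $J$. That change is nonzero because $\beta$ is unique.

Both cases contradict singularity.

(2) Let $\mathcal G_*$ be obtained from any $\mathcal G_\beta$ by adding edges from $O_0$ to all of $Q_\beta=\{O_1,P_{1\beta_1},\dots,P_{d\beta_d}\}$. It does not depend on $\beta$. Under faithfulness, ranks depend only on the graph, and those of $\mathcal G_\beta$ are at most those of $\mathcal G_*$. We claim that a minor of the mixing matrix that is nonzero for $\mathcal G_*$ vanishes for at most one $\beta$.

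Suppose it vanishes for $\beta$. The complementary submatrix of $I-A$ contains all latent columns. It has a perfect matching for $\mathcal G_*$ and none for $\mathcal G_\beta$. So it contains column $O_0$, and every perfect matching for $\mathcal G_*$ sends that column into $Q_\beta$. Sink columns must be matched to their own rows. Let $Q$ be the set of the remaining $d+1$ rows, which depends only on the minor.

For $\mathcal G_*$, column $O_0$ has no zero entry. It can therefore trade rows with column $L_i$ whenever its current row is a child of $L_i$. If it holds $P_{i\beta_i}$, the trade gives it another row of $Q_\beta$ adjacent to $L_i$, which must be $O_1$. Once it holds $O_1$, trading with each $L_i$ separately shows that every row of $Q$ is in $Q_\beta$. Hence $Q=Q_\beta$, which determines $\beta$ and proves the claim.

Now answer every query as for $\mathcal G_*$. Apply the claim to a largest nonsingular square submatrix of the queried matrix. Each answer is then consistent with all but at most one $\beta$. After fewer than $s^d-1$ queries, at least two values of $\beta$ remain possible. □
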